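# Finite Identification and Closed Form of D.C. Algorithms for Indefinite Quadratic and Piecewise Linear-Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe exactly the tail of the d.c. algorithm (DCA) when the two convex components are piecewise linear-quadratic, their sum is strictly convex, and the optimal value is finite. After finitely many iterations, every DCA sequence equals a critical point plus a finite sum of geometric sequences. Within a given bounded set, the whole sequence consists of a uniformly bounded number of exponential phases. For linearly constrained indefinite quadratic problems satisfying these hypotheses, the active set therefore becomes constant, without strict complementarity or second-order conditions, and the limit is a rational function of a few consecutive late iterates.

**Key words:** D.c. optimization, DCA, indefinite quadratic problems, piecewise linear-quadratic functions, active set identification, degeneracy, finite convergence.

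## 1. Introduction

Our model problem is

$$(\mathrm{IQP})\qquad \min\Big\{\tfrac12\langle Hx,x\rangle+\langle l,x\rangle:\ x\in K\Big\},$$

where $H$ is a symmetric $(n\times n)$ matrix and $K=\{x\in\mathbb R^n:Ax\le a\}$ is nonempty. Write $H=P-Q$ with $P,Q$ symmetric positive semi-definite, let $\chi_K$ be the indicator function of $K$, and put

$$g(x)=\tfrac12\langle Px,x\rangle+\langle l,x\rangle+\chi_K(x),\qquad h(x)=\tfrac12\langle Qx,x\rangle. \tag{1}$$

Then (IQP) becomes a d.c. program

$$(\mathrm P)\qquad \alpha=\inf\{f(x)=g(x)-h(x):\ x\in\mathbb R^n\}$$

with convex piecewise linear-quadratic (PLQ) components. The simplified DCA for (P) is the iteration

$$y^k\in\partial h(x^k),\qquad x^{k+1}\in\partial g^*(y^k). \tag{2}$$

Le Thi and Pham Dinh [15] applied (2) to (IQP). Their convergence theorem [15, Theorem 6] concerns arbitrary convex components. If $\alpha$ is finite, the values $f(x^k)$ decrease to a limit. If, in addition, one component is strongly convex, then $x^{k+1}-x^k\to0$. Cluster points of bounded primal and dual sequences are critical. For polyhedral $h$ and a suitable rule for choosing subgradients, they also obtain finite convergence [15, Theorem 9]. When both components have curvature, DCA is in general infinite.

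Later work established convergence of the whole sequence. Using the error bound of Luo and Tseng [17], Tuan [22] and Cuong, Lim and Yen [9] proved $R$-linear convergence for the projection and proximal decompositions of a solvable (IQP). Le Thi, Huynh and Pham Dinh [14] obtained convergence and rate estimates for bounded sequences with subanalytic data, when one component has a locally Lipschitz gradient. These results bound the error from above. They do not say whether the iterates keep moving from one face of $K$ to another.

That question has a classical answer at a *nondegenerate* limit. Projected and proximal gradient methods then identify the active constraints in finitely many steps ([4], [6], [16]), after which the iteration on a quadratic problem is linear (see [21] for the LASSO). At a degenerate limit, the results known to us fix only part of the active set, or confine it between two sets ([10], [11]). They leave open the possibility of perpetual switching.

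The purpose of this paper is to exclude that possibility and to determine the sequence itself. Suppose that $g$ and $h$ are PLQ, that $g+h$ is strictly convex, and that $\alpha$ is finite. We prove that every DCA sequence satisfies, for all large $k$,

$$x^k=x^*+\lambda_1^kv_1+\dots+\lambda_r^kv_r,\qquad 1>\lambda_1>\dots>\lambda_r>0,$$

with no remainder term. Both components may be nonsmooth, the subgradients may be chosen arbitrarily, and $x^*$ may be degenerate or nonisolated. For the PLQ class, which contains all the quadratic problems of [15], this strengthens Theorem 6 of [15] and the convergence results of [9], [14], [22]. It also extends finite convergence of polyhedral type, which corresponds to $r=0$. When $K$ is bounded and $P+Q$ is positive definite, we show further that the number of active set changes in (IQP) has a bound independent of the starting point.

There are related results in continuous time. Conewise linear differential systems switch finitely often on bounded time intervals [7]. Analytic gradient trajectories have a limiting direction [13] and an exact rate [8], and the recent preprints [23], [24] address their non-oscillation. For gradient descent on smooth generic problems, limiting directions are studied in [2]. None of these results is used here.

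Section 2 states the main theorem, and Section 3 proves it by induction on the dimension. Section 4 treats (IQP) and the proximal gradient method, and gives a finite procedure for computing the limit. Examples and comments are collected in Section 5.

## 2. D.c. Algorithms for Piecewise Linear-Quadratic Problems

### 2.1. Notation and polyhedral facts

Let $X=\mathbb R^n$ with its Euclidean norm. Polyhedra are closed and convex. A proper convex function $\varphi$ is *PLQ* if its domain is a finite union of polyhedra on each of which $\varphi$ is a polynomial of degree at most two. We use three standard facts.

**(F1)** If $\varphi$ is PLQ, then $\operatorname{dom}\varphi$ is a polyhedron, $\varphi$ is continuous on it, $\varphi^*$ is PLQ, and the graph of $\partial\varphi$ is a finite union of polyhedra ([19], 10.21, 11.14, 12.30).

**(F2)** Linear images of polyhedra are polyhedra. If $R$ is a polyhedron, $M$ is linear and $R_0=\{t\in R:Mt=0\}\ne\emptyset$, then there is $\kappa$ such that $\operatorname{dist}(t,R_0)\le\kappa\|Mt\|$ for all $t\in R$ (Hoffman [12]).

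**(F3)** A function $t\mapsto\sum_{i=1}^m a_i\lambda_i^t$, with distinct $\lambda_i>0$ and real $a_i$ not all zero, has at most $m-1$ real zeros. This follows from Rolle's theorem.

With the convention $+\infty-(+\infty)=+\infty$, finiteness of $\alpha$ implies $\operatorname{dom}g\subset\operatorname{dom}h$. Iteration (2) is equivalent to $y^k\in\partial h(x^k)\cap\partial g(x^{k+1})$. A point $x$ is *critical* if $\partial g(x)\cap\partial h(x)\ne\emptyset$.

Given PLQ functions $g,h$, fix finitely many affine functions that define all the polyhedra in their representations. Prescribing a sign in $\{-,0,+\}$ for each of these functions partitions $\operatorname{dom}g\cap\operatorname{dom}h$ into finitely many relatively open convex sets, called *cells*.

On a cell $S$, the functions $g,h$ coincide with polynomials $g_S,h_S$. Let $T_S$ be the linear space parallel to $S$, and let $P_S,Q_S$ be the Hessians of $g_S,h_S$, regarded as self-adjoint operators on $T_S$. They are positive semi-definite. If $g+h$ is strictly convex, then $P_S+Q_S$ is positive definite.

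### 2.2. The convergence theorem

An interval $J$ of integers is a *phase* of $\{x^k\}$ if there are vectors $\bar x,v_1,\dots,v_n$, possibly zero, and positive numbers $\lambda_1,\dots,\lambda_n$ such that

$$x^k=\bar x+\sum_{i=1}^n\lambda_i^kv_i\qquad(k\in J).$$

THEOREM 1. *Let $g,h$ be PLQ, let $\alpha$ be finite, and let $g+h$ be strictly convex on $\operatorname{dom}g$. Let $\{x^k\}$ be any sequence generated by (2).*

*(i) There are a critical point $x^*$, a cell $S$, integers $k_0,r\ge0$, numbers $1>\lambda_1>\dots>\lambda_r>0$ and linearly independent vectors $v_1,\dots,v_r\in T_S$ such that, for every $k\ge k_0$, we have $x^k\in S$ and*

$$x^k=x^*+\sum_{i=1}^r\lambda_i^kv_i, \tag{3}$$

$$f(x^k)=f(x^*)+\frac12\sum_{i=1}^r(1-\lambda_i)\langle P_Sv_i,v_i\rangle\lambda_i^{2k}. \tag{4}$$

*(ii) We have $Q_Sv_i=\lambda_iP_Sv_i$ and $r\le\min\{\operatorname{rank}P_S,\operatorname{rank}Q_S\}$. The $\lambda_i$ belong to a finite set depending only on $g$ and $h$.*

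*(iii) For each bounded set $B$ there is an integer $N=N(g,h,B)$ such that the index set of every DCA sequence contained in $B$ can be partitioned into at most $N$ phases.*

The proof is given in Section 3.

COROLLARY 1. *Under the hypotheses of Theorem 1, let $\pi$ be a polynomial on $X$ of degree at most $p$. The sign of $\pi(x^k)$ is eventually constant. If the sequence lies in the bounded set $B$, this sign changes at most $2N\binom{n+p}{n}$ times.*

*Proof.* On a phase, $\pi(x^k)$ is a sum of at most $m=\binom{n+p}{n}$ exponentials. By (F3), its sign in $\{-,0,+\}$ changes at most $2(m-1)$ times there. At most one more change occurs at the end of each phase. □

COROLLARY 2. *Let $g,h$ be PLQ and let $\alpha$ be finite.*

*(i) If $g+h$ is strictly convex on $\operatorname{dom}g$ and one component is polyhedral, then $\{x^k\}$ is eventually constant, whatever the choice of subgradients.*

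*(ii) If $g^*+h^*$ is strictly convex on $\operatorname{dom}h^*$, then the conclusions of Theorem 1 hold for $\{y^k\}$ and $h^*-g^*$.*

*Proof.* In (i), either $P_S=0$ or $Q_S=0$, so $r=0$. For (ii), the sequence $\{y^k\}$ is a DCA sequence for the dual program $\inf(h^*-g^*)$. This program has value $\alpha$ ([15], Section 2), and its components are PLQ by (F1). □

REMARK 1. Strict convexity of $g+h$ is weaker than the assumption, made in [15, Theorem 6(iii)], that one component is strongly convex. Parts (i) and (ii) of Theorem 1 assume no boundedness. The dual sequence need not converge (Example 4).

## 3. D.c. Systems and Their Trajectories

Near its limit, DCA is governed by second-order models of $g$ and $h$. Since $y^k$ may wander, several models can occur along one sequence. We therefore work in a larger class, which is preserved by passing to such models.

A *system* $\Sigma=(g,h,\mathcal C)$ consists of a finite nonempty family $\mathcal C$ of nonempty polyhedra and two real functions $g,h$ on $D=\bigcup_{C\in\mathcal C}C$. For each $C\in\mathcal C$ we require that:

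- the restrictions $g_C,h_C$ of $g,h$ to $C$, extended by $+\infty$, are convex and PLQ;
- $g+h$ is strictly convex on $C$.

We put $f=g-h$ and $\dim\Sigma=\max_{C\in\mathcal C}\dim C$. The system is *conic* if every $C$ is a cone and $g,h$ are positively homogeneous of degree two.

A pair $(x,x^+)$ is a *step* if, for some $C\in\mathcal C$ and some $y$,

$$y\in\partial h_C(x)\cap\partial g_C(x^+). \tag{5}$$

By (F1), the triples $(x,y,x^+)$ satisfying (5) form a finite union of polyhedra. We fix these polyhedra and call them the *pieces attached to $C$*.

A *trajectory* is a sequence in $D$, indexed by a finite or infinite interval of nonnegative integers, whose consecutive terms form steps. A term is *inner* if it has both a predecessor and a successor. A trajectory has at most two terms that are not inner.

### 3.1. Descent and length

The first two lemmas adapt familiar arguments: the descent estimate of [15], the error bound method of [17], and the Łojasiewicz summation as used in [1].

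LEMMA 1. *For each system there is $c>0$ such that every step satisfies $f(x)-f(x^+)\ge c\|x^+-x\|^2$.*

*Proof.* Choose $\rho>0$ such that $P_S+Q_S\ge\rho I$ on $T_S$ for every cell of every pair $(g_C,h_C)$. Let (5) hold, put $d=x^+-x$, and define on $[0,1]$

$$\gamma(t)=g(x+td)-t\langle y,d\rangle,\qquad \eta(t)=h(x+td)-t\langle y,d\rangle .$$

These functions are continuous, convex and piecewise quadratic. The first is minimal at $1$ and the second at $0$. Outside a finite set, $\gamma''+\eta''\ge\rho\|d\|^2$.

Since the jumps of the first derivatives are upward, we have $-\gamma'(t)\ge\int_t^1\gamma''$ and $\eta'(t)\ge\int_0^t\eta''$ almost everywhere. Hence

$$f(x)-f(x^+)=\gamma(0)-\gamma(1)+\eta(1)-\eta(0)\ge\int_0^1\big(t\gamma''(t)+(1-t)\eta''(t)\big)\,dt\ge\frac\rho4\|d\|^2.\qquad\square$$

LEMMA 2. *For each system there are $\varepsilon,\kappa>0$ such that every finite trajectory $x^a,\dots,x^b$ with $f(x^a)-f(x^b)\le\varepsilon$ satisfies*

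$$\sum_{k=a}^{b-1}\|x^{k+1}-x^k\|\le\kappa\sqrt{f(x^a)-f(x^b)}. \tag{6}$$

*For a conic system, (6) holds for every finite trajectory.*

*Proof.* For a piece $R$, let $R_0$ be the set of its triples with $x=x^+$. If $R_0=\emptyset$, then $\|x^+-x\|$ has a positive lower bound on $R$, by (F2). By Lemma 1, these pieces do not occur when $\varepsilon$ is small.

Let $(x,y,x^+)\in R$ and $(\bar x,\bar y,\bar x)\in R_0$. The subgradient inequalities give

$$f(x^+)-f(\bar x)\le\langle y-\bar y,x^+-\bar x\rangle,\qquad f(\bar x)-f(x)\le\langle y-\bar y,x-\bar x\rangle. \tag{7}$$

If both triples are in $R_0$, then $|f(x)-f(\bar x)|$ is at most the square of their distance. Subdividing segments of the convex set $R_0$ shows that $f(\bar x)$ has a constant value $\beta_R$ on $R_0$.

Now let the first triple be arbitrary in $R$, and take the second nearest to it in $R_0$. By (F2) and (7), both $f(x^+)-\beta_R$ and $\beta_R-f(x)$ are at most a constant times $\|x^+-x\|^2$. Lemma 1 then provides $\kappa_1$ such that

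$$\max\{|f(x)-\beta_R|,\ |f(x^+)-\beta_R|\}\le\kappa_1\big(f(x)-f(x^+)\big). \tag{8}$$

There are finitely many numbers $\beta_R$. For small $\varepsilon$, all steps of the trajectory therefore have the same one, say $\beta$.

Put $e_k=f(x^k)-\beta$, $\Delta_k=e_k-e_{k+1}$ and $\omega(e)=\operatorname{sign}(e)\sqrt{|e|}$. By (8), $|e|\le\kappa_1\Delta_k$ on $[e_{k+1},e_k]$. Thus

$$\omega(e_k)-\omega(e_{k+1})\ge\frac{\sqrt{\Delta_k}}{2\sqrt{\kappa_1}}\ge\frac{\sqrt c}{2\sqrt{\kappa_1}}\,\|x^{k+1}-x^k\| .$$

For $b>a$, (8) also gives $|e_a|,|e_b|\le\kappa_1(f(x^a)-f(x^b))$. Summation proves (6).

In a conic system, positive multiples of trajectories are trajectories, and both sides of (6) scale in the same way. This removes the restriction on the decrease. □

### 3.2. Localization

We use the exact second-order expansion of PLQ functions (cf. [19], 13.9). Fix $\bar x\in D$. For $C\ni\bar x$, let $T(C)$ be the tangent cone of $C$ at $\bar x$. For $u\in T(C)$ and all small $\tau>0$,

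$$g(\bar x+\tau u)=g(\bar x)+\tau g_1(u)+\tau^2g_2(u),\qquad h(\bar x+\tau u)=h(\bar x)+\tau h_1(u)+\tau^2h_2(u). \tag{9}$$

The coefficients depend only on $g,h$ along the segment, and not on $C$.

Near $\bar x$, each of the finitely many polyhedra involved is either absent or a translate of its tangent cone. So (9) holds with $\tau=1$ for all sufficiently small $u\in T(C)$. On $T(C)$, the directional derivatives $g_1,h_1$ are convex and piecewise linear. The functions $g_2,h_2$ are piecewise quadratic and positively homogeneous of degree two.

For each piece $R$ containing a triple of the form $(\bar x,\bar y,\bar x)$, fix one such $\bar y=\bar y_R$. If $R$ is attached to $C$, put

$$C_R=\{u\in T(C):\ g_1(u)=h_1(u)=\langle\bar y_R,u\rangle\}.$$

Since $g_1,h_1\ge\langle\bar y_R,\cdot\rangle$ on $T(C)$, the set $C_R$ is a polyhedral cone.

Near the origin of $C_R$, the functions $g_2,h_2$ differ from $g(\bar x+\cdot),h(\bar x+\cdot)$ by affine functions. By homogeneity, they are convex on $C_R$ and their sum is strictly convex there. Consequently

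$$\Sigma_{\bar x}=(g_2,h_2,\{C_R\})$$

is a conic system with $\dim\Sigma_{\bar x}\le\dim\Sigma$. If there is no such piece $R$, we let $\Sigma_{\bar x}$ be the trivial system on $\{0\}$.

LEMMA 3. *There is $\delta>0$ such that, for every trajectory of $\Sigma$ in the open ball $B(\bar x,\delta)$, the vectors $w^k=x^k-\bar x$ corresponding to its inner terms form a trajectory of $\Sigma_{\bar x}$.*

*Proof.* The projection of a piece onto the variables $(x,x^+)$ is closed. For small $\delta$, every piece representing a step in the ball therefore contains a triple $(\bar x,\bar y,\bar x)$. If no piece does, there are no inner terms.

Let $(x^k,y^k,x^{k+1})$ belong to the piece $R_k$, attached to $C_k$. Put $\bar y^k=\bar y_{R_k}$ and $\eta^k=y^k-\bar y^k$. Since $R_k$ is convex,

$$\bar y^k+\tau\eta^k\in\partial h_{C_k}(\bar x+\tau w^k)\cap\partial g_{C_k}(\bar x+\tau w^{k+1})\qquad(0\le\tau\le1). \tag{10}$$

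In particular,

$$\tau\langle\bar y^k,w^k\rangle\le h(\bar x+\tau w^k)-h(\bar x)\le\tau\langle\bar y^k+\tau\eta^k,w^k\rangle .$$

Thus $h_1(w^k)=\langle\bar y^k,w^k\rangle$. In the same way, $g_1(w^{k+1})=\langle\bar y^k,w^{k+1}\rangle$.

An inner term has $w^k\in T(C_{k-1})\cap T(C_k)$. Using $\bar y^{k-1}\in\partial h_{C_{k-1}}(\bar x)$ and $\bar y^k\in\partial g_{C_k}(\bar x)$, we obtain

$$g_1(w^k)=\langle\bar y^{k-1},w^k\rangle\le h_1(w^k)=\langle\bar y^k,w^k\rangle\le g_1(w^k).$$

Equality holds throughout, so $w^k\in C_{R_{k-1}}\cap C_{R_k}$.

Finally, let $x^k,x^{k+1}$ be inner and let $u\in C_{R_k}$. For small $\tau>0$, (10) gives

$$h(\bar x+\tau u)\ge h(\bar x+\tau w^k)+\tau\langle\bar y^k+\tau\eta^k,u-w^k\rangle .$$

On inserting (9), the terms of order zero and one cancel. What remains is

$$h_2(u)\ge h_2(w^k)+\langle\eta^k,u-w^k\rangle .$$

Similarly, $g_2(u)\ge g_2(w^{k+1})+\langle\eta^k,u-w^{k+1}\rangle$. Hence $(w^k,w^{k+1})$ is a step of $\Sigma_{\bar x}$. □

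### 3.3. Conic systems

In a conic system, convexity and homogeneity give $g,h\ge0$, and strict convexity gives $g(x)+h(x)>0$ for $x\ne0$. Moreover, (5) implies the Euler identities

$$\langle y,x\rangle=2h(x),\qquad\langle y,x^+\rangle=2g(x^+). \tag{11}$$

The next lemma is the key to the induction. Near a nonzero point, one coordinate separates exactly from the others.

LEMMA 4. *Let $\Sigma$ be conic and let $v\in D\setminus\{0\}$. There are $\delta>0$ and a conic system $\Sigma^v$, with $\dim\Sigma^v<\dim\Sigma$, having the following property. The inner terms of each trajectory of $\Sigma$ in $B(v,\delta)$ can be written as*

$$x^k=sv+u^k,$$

*where $s$ does not depend on $k$ and $\{u^k\}$ is a trajectory of $\Sigma^v$.*

*Proof.* Apply Lemma 3 at $\bar x=v$. If no piece contains a triple $(v,\bar y,v)$, there are no inner terms and the trivial system will do. Otherwise, (11) shows that for every such piece

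$$\langle\bar y_R,v\rangle=2g(v)=2h(v)=:\mu>0 .$$

For $u\in C_R$, $\sigma\in\mathbb R$ and small $\tau>0$, homogeneity and (9) give

$$g\big(v+\tau(u+\sigma v)\big)=(1+\tau\sigma)^2g(v)+\tau(1+\tau\sigma)g_1(u)+\tau^2g_2(u),$$

and likewise for $h$. Comparing coefficients, we find that $u+\sigma v\in C_R$ and

$$\varphi(u+\sigma v)=\varphi(u)+\sigma\langle\bar y_R,u\rangle+\tfrac12\mu\sigma^2\qquad(\varphi=g_2,h_2). \tag{12}$$

Let $(w,w^+)$ be a step of $\Sigma_v$ in $C_R$, with common subgradient $\eta$. The functions

$$\sigma\mapsto h_2(w+\sigma v)-\sigma\langle\eta,v\rangle,\qquad \sigma\mapsto g_2(w^++\sigma v)-\sigma\langle\eta,v\rangle$$

are minimal at $0$. By (12),

$$\langle\bar y_R,w\rangle=\langle\eta,v\rangle=\langle\bar y_R,w^+\rangle ,$$

that is, $g_1(w)=g_1(w^+)$. Since $g_1$ does not depend on $R$, the number $\sigma_0=g_1(w^k)/\mu$ is the same for all inner terms $w^k=x^k-v$.

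Put $u^k=w^k-\sigma_0v$. If the step $(w^k,w^{k+1})$ takes place in $C_R$ with subgradient $\eta$, then $u^k,u^{k+1}\in C_R\cap\bar y_R^\perp$. By (12), the vector $\eta-\sigma_0\bar y_R$ is a subgradient of $h_2$ at $u^k$ and of $g_2$ at $u^{k+1}$, relative to $C_R$. It remains so relative to the smaller cone $C_R\cap\bar y_R^\perp$.

Thus $\{u^k\}$ is a trajectory of

$$\Sigma^v=\big(g_2,h_2,\{C_R\cap\bar y_R^\perp\}\big).$$

Each $C_R$ contains $v$, and $\langle\bar y_R,v\rangle\ne0$, so the dimension drops. Finally, $x^k=(1+\sigma_0)v+u^k$. □

To reach the situation of Lemma 4 we use a Rayleigh quotient. Its monotonicity is the classical property of nonlinear power methods ([3], [18]). Polyhedrality keeps it away from $0$ and $+\infty$.

LEMMA 5. *For each conic system there is $\kappa\ge1$ such that the inner terms of any trajectory are either all zero or all nonzero. In the second case the quotients $\theta_k=h(x^k)/g(x^k)$ at the inner terms are well defined, nondecreasing, and contained in $[\kappa^{-1},\kappa]$.*

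*Proof.* By (5) and (11), for all $t\ge0$,

$$t^2h(x^+)\ge2t\,g(x^+)-h(x),\qquad t^2g(x)\ge2t\,h(x)-g(x^+).$$

Hence

$$g(x^+)^2\le h(x)h(x^+),\qquad h(x)^2\le g(x)g(x^+). \tag{13}$$

In particular, $h(x)=0$ if and only if $g(x^+)=0$.

The triples attached to a given $C$ form a closed cone. Replacing each piece by its closed conic hull, we may assume that the pieces are polyhedral cones.

Let $R$ be a piece. By monotonicity of subdifferentials, the quadratic forms $\langle y,x\rangle$ and $\langle y,x^+\rangle$ are positive semi-definite on the linear space $R-R$. By (11) and (13), they have the same zero set $Z$ in $R$. Applying (F2) to their square roots shows that each form is bounded above and below on $R$ by positive multiples of $\operatorname{dist}(\cdot,Z)^2$. Since there are finitely many pieces, there is $\kappa\ge1$ such that every step satisfies

$$\kappa^{-1}h(x)\le g(x^+)\le\kappa\,h(x). \tag{14}$$

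For an inner term, (13) and (14) give

$$g(x^k)^2\le h(x^{k-1})h(x^k)\le\kappa\,g(x^k)h(x^k),$$

$$h(x^k)^2\le g(x^k)g(x^{k+1})\le\kappa\,g(x^k)h(x^k).$$

Therefore $g(x^k)\le\kappa h(x^k)$ and $h(x^k)\le\kappa g(x^k)$. Each of these two numbers thus vanishes exactly when $x^k=0$. By (14), two consecutive inner terms vanish together.

When they do not vanish, (13) yields

$$\theta_k\le\frac{g(x^{k+1})}{h(x^k)}\le\theta_{k+1}.\qquad\square$$

PROPOSITION 1. *Let $\Sigma$ be a conic system of dimension $m$. There is an integer $N(\Sigma)$ such that the index set of every trajectory can be partitioned into at most $N(\Sigma)$ intervals, on each of which*

$$x^k=\sum_{i=1}^m\lambda_i^kv_i \tag{15}$$

*for some positive numbers $\lambda_i$ and some vectors $v_i$, possibly zero.*

*Proof.* We use induction on $m$. If $m=0$, all terms vanish.

Let $m\ge1$. A single term has the form (15), so we may set aside the terms that are not inner. By Lemma 5, we may assume that the remaining terms are nonzero, with nondecreasing quotients $\theta_k\in[\kappa^{-1},\kappa]$.

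Fix $\lambda\in[\kappa^{-1},\kappa]$ and consider the conic system $\Sigma(\lambda)=(\lambda g,h,\mathcal C)$. The subdifferentials of $g_C,h_C$ are positively homogeneous of degree one. Hence $\{\lambda^{-k}x^k\}$ is a trajectory of $\Sigma(\lambda)$.

Apply Lemma 4 to $\Sigma(\lambda)$ at every unit vector of $D$. By compactness, we obtain finitely many unit vectors $p_j$ and radii $\delta_j$ such that the balls $B(p_j,\delta_j/2)$ cover the unit vectors of $D$. Put $\delta=\min_j\delta_j/2$.

Let $J$ be an interval of inner indices, with first element $a$, on which $|\theta_k-\lambda|\le\varepsilon$. Put

$$z^k=\lambda^{a-k}x^k/\|x^a\|\qquad(k\in J).$$

This is a trajectory of $\Sigma(\lambda)$, and $\|z^a\|=1$. If $L$ is the maximum of $g$ on the unit vectors of $D$, then

$$|\lambda g(z^k)-h(z^k)|=|\lambda-\theta_k|\,g(z^k)\le\varepsilon L\|z^k\|^2 .$$

For $b\in J$, let $\ell_b=\sum_{k=a}^{b-1}\|z^{k+1}-z^k\|$. Lemma 2, applied to $\Sigma(\lambda)$ with constant $\kappa_\lambda$, gives

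$$\ell_b\le\kappa_\lambda\sqrt{\varepsilon L}\,\big(\|z^a\|+\|z^b\|\big)\le\kappa_\lambda\sqrt{\varepsilon L}\,(2+\ell_b).$$

We can therefore choose $\varepsilon=\varepsilon_\lambda>0$, depending only on $\Sigma$ and $\lambda$, so that $\ell_b<\delta$ for all $b\in J$.

The whole trajectory $\{z^k\}_{k\in J}$ then lies in one ball $B(p_j,\delta_j)$. By Lemma 4, its inner terms have the form $z^k=sp_j+u^k$, where $\{u^k\}$ is a trajectory of the lower-dimensional system $\Sigma(\lambda)^{p_j}$. Apply the induction hypothesis to $\{u^k\}$ and multiply by $\|x^a\|\lambda^{k-a}$. This partitions $J$ into at most

$$N_\lambda=2+\max_jN\big(\Sigma(\lambda)^{p_j}\big)$$

intervals on which (15) holds.

Finitely many of the intervals $(\lambda-\varepsilon_\lambda,\lambda+\varepsilon_\lambda)$ cover $[\kappa^{-1},\kappa]$. Since $\theta_k$ is monotone, the inner indices can be partitioned into intervals $J$ as above, with at most one for each member of this cover. We may take $N(\Sigma)=2+\sum N_\lambda$, the sum being over the cover. □

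### 3.4. Proof of Theorem 1

Let $\Sigma$ consist of the single polyhedron $C=\operatorname{dom}g$ and the restrictions of $g,h$ to it. For $x\in C$ we have $\partial h(x)\subset\partial h_C(x)$. Thus $\{x^k\}_{k\ge1}$ is a trajectory of $\Sigma$.

*Parts (i) and (ii).* The values $f(x^k)$ decrease and are bounded below by $\alpha$. Lemma 2 therefore applies to all finite stretches of some tail, and $x^k$ converges to a point $x^*\in C$. By (F1) and (F2), the set

$$\Gamma=\{(x,x^+):\ \partial h(x)\cap\partial g(x^+)\ne\emptyset\} \tag{16}$$

is a finite union of polyhedra. It is closed, so $x^*$ is critical.

By Lemma 3, a tail of $\{x^k-x^*\}$ is a trajectory of the conic system $\Sigma_{x^*}$. One of the intervals given by Proposition 1 is infinite. On that interval, merge equal bases and discard zero vectors. This gives (3) with distinct $\lambda_i>0$ and nonzero $v_i$. Since $x^k\to x^*$, the largest $\lambda_i$ is less than $1$.

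By (F3), every affine function of $x^k$ has an eventually constant sign. After increasing $k_0$, all $x^k$ with $k\ge k_0$ therefore lie in one cell $S$. Then $x^*\in\operatorname{cl}S$, and (F3) also gives $v_i\in T_S$.

Since $S$ is relatively open, the projection of $y^k$ onto $T_S$ equals both $\nabla h_S(x^k)$ and $\nabla g_S(x^{k+1})$, the gradients being taken in $T_S$. Inserting (3) and comparing coefficients, we get

$$\nabla g_S(x^*)=\nabla h_S(x^*),\qquad Q_Sv_i=\lambda_iP_Sv_i .$$

By symmetry of $P_S$ and $Q_S$, the $v_i$ are pairwise orthogonal for both forms. Also,

$$(1+\lambda_i)\langle P_Sv_i,v_i\rangle=\langle(P_S+Q_S)v_i,v_i\rangle>0 .$$

Hence the $v_i$ are linearly independent, and both forms are positive definite on their span. This proves the rank bound.

The same argument shows that each of the finitely many cells admits at most $n$ positive numbers $\lambda$ for which $Q_S-\lambda P_S$ is singular. Expanding the quadratic $g_S-h_S$ at $x^*$ gives (4).

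*Part (iii).* Apply Lemma 3 at every point of the compact set $B'=C\cap\operatorname{cl}B$. Choose finitely many of the resulting balls $B(\bar x_j,\delta_j)$ such that the balls of half their radii cover $B'$. Put $\delta=\min_j\delta_j/2$.

With the constants of Lemma 2, take $\varepsilon'\in(0,\varepsilon]$ such that $\kappa\sqrt{\varepsilon'}<\delta$. Partition a bounded interval containing $f(B')$ into $p$ intervals of length at most $\varepsilon'$.

Since $f(x^k)$ is monotone, this partitions the indices $k\ge1$ into at most $p$ intervals. On each of them, (6) confines the sequence to one ball $B(\bar x_j,\delta_j)$. By Lemma 3 and Proposition 1, each interval splits into at most $2+\max_jN(\Sigma_{\bar x_j})$ phases. Counting the index $0$ separately, we may take

$$N=1+p\Big(2+\max_jN(\Sigma_{\bar x_j})\Big).\qquad\square$$

## 4. Solving Problem (IQP) by DCA

### 4.1. Identification of a face

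For the decomposition (1), DCA takes $x^{k+1}$ to be any solution of

$$\min\Big\{\tfrac12\langle Px,x\rangle+\langle l-Qx^k,x\rangle:\ x\in K\Big\}.$$

THEOREM 2. *Let the objective of (IQP) be bounded below on $K$, and let $\{x^k\}$ be a DCA sequence for (1).*

*(i) Suppose that $P+Q$ is positive definite. Then all but finitely many iterates lie in the relative interior of one face $E$ of $K$. Formulas (3) and (4) hold with a Karush–Kuhn–Tucker point $x^*$ and with*

$$r\le\min\{\operatorname{rank}P,\operatorname{rank}Q\}.$$

*The pairs $(\lambda_i,v_i)$ are generalized eigenpairs of the compressions of $Q$ and $P$ to the linear space parallel to $E$. If $K$ is bounded, the number of changes of the active set has a bound independent of $x^0$.*

*(ii) For arbitrary positive semi-definite $P,Q$, let $\Pi$ be the orthogonal projector onto the range of $P+Q$. Then $\Pi x^k$ and $f(x^k)$ eventually have the forms (3) and (4), with the same bound on $r$.*

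*Proof.* (i) Define the cells by the constraints of $K$. They are then the relative interiors of its faces, and the critical points are the Karush–Kuhn–Tucker points. Apply Theorem 1. For the last assertion, apply Corollary 1 with $B=K$ to each constraint and to the sequence $\{x^k\}_{k\ge1}$.

(ii) Put

$$\tilde g(z)=\tfrac12\langle Pz,z\rangle+\inf\{\langle l,x\rangle:\ x\in K,\ \Pi x=z\}.$$

The quadratic part of the objective depends only on $\Pi x$. Since the objective is bounded below, the infimum defines a proper polyhedral convex function of $z$.

Thus $\tilde g$ is PLQ, $\inf(\tilde g-h)=\alpha$, and $\tilde g+h$ is strictly convex on $\Pi K$. The points $z^k=\Pi x^k$ form a DCA sequence for $\tilde g-h$, and $g(x^k)=\tilde g(z^k)$ for $k\ge1$. Theorem 1 applies. □

REMARK 2. (i) Theorem 2 covers Algorithms 1–4 of [15]. For the unregularized Algorithm 1, $r$ is at most the smaller of the numbers of convex and concave variables. For the spectral decomposition of Algorithm 4, $r$ is at most the smaller of the numbers of positive and negative eigenvalues of $H$.

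(ii) For the proximal decomposition $P=H+\rho I$, $Q=\rho I$, the rates are $\lambda_i=\rho/(\rho+\eta_i)$. For the projection decomposition $P=\rho I$, $Q=\rho I-H$, they are $\lambda_i=1-\eta_i/\rho$. In both cases, the $\eta_i$ are positive eigenvalues of the compression of $H$ to the space parallel to $E$. Such facial spectra also occur in cone-constrained eigenvalue problems [20].

(iii) If $r\ge1$ in (3), then $\|x^{k+1}-x^*\|/\|x^k-x^*\|\to\lambda_1$. The $R$-linear convergence of [9] and [22] is therefore always finite or $Q$-linear.

COROLLARY 3. *Let $\varphi:X\to\mathbb R$ be piecewise quadratic on finitely many polyhedra, with an $L$-Lipschitz gradient. Let $\psi$ be convex and PLQ, and let $\varphi+\psi$ be bounded below. For $0<\gamma\le1/L$, every proximal gradient sequence*

$$x^{k+1}=\operatorname{prox}_{\gamma\psi}\big(x^k-\gamma\nabla\varphi(x^k)\big)$$

*satisfies the conclusions of Theorem 1 and Corollary 1.*

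*Proof.* This is DCA for $g=\psi+\|\cdot\|^2/(2\gamma)$ and $h=\|\cdot\|^2/(2\gamma)-\varphi$. Both are convex and PLQ, and $g$ is strongly convex. □

In particular, iterative soft thresholding with $\gamma\le1/L$ has an eventually constant sign pattern on every LASSO problem, degenerate or not.

### 4.2. Finite computation of the limit

Put $d^k=x^{k+1}-x^k$. Formula (3) makes the minimal polynomial extrapolation of Cabay and Jackson [5] exact. It also allows the result to be certified.

ALGORITHM 1. Generate a DCA sequence. For $k=0,1,2,\dots$:

k.1. Find the least $r$ such that $d^k,\dots,d^{k+r}$ are linearly dependent. Compute the monic polynomial $\pi(t)=\sum_{j=0}^r\pi_jt^j$ for which $\sum_j\pi_jd^{k+j}=0$.

k.2. If $\pi$ does not have $r$ distinct roots $\mu_1,\dots,\mu_r$ in $(0,1)$, go to the next $k$. Otherwise, form the unique sequence $\xi^j=\hat x+\sum_i\mu_i^ju_i$ that agrees with $x^j$ for $k\le j\le k+r$. Its limit is

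$$\hat x=\frac1{\pi(1)}\sum_{j=0}^r\pi_jx^{k+j}. \tag{17}$$

k.3. If $(\xi^j,\xi^{j+1})$ belongs to the set $\Gamma$ of (16) for all $j\ge k$, stop and return $\hat x$. Otherwise, go to the next $k$.

PROPOSITION 2. *Under the hypotheses of Theorem 1, the following hold.*

*(i) For every $k\ge k_0$, formula (17) gives $x^*$ from the iterates $x^k,\dots,x^{k+r+1}$.*

*(ii) The test k.3 requires finitely many comparisons, and Algorithm 1 stops at some $k\le k_0$. It returns a critical point, which is $x^*$ whenever each iterate has a unique DCA successor.*

*(iii) For (IQP) with rational data and starting point, and with $P,Q$ rational and $P$ positive definite, the limit $x^*$ is rational and can be computed exactly.*

*Proof.* (i) For $k\ge k_0$ we have $d^k=\sum_i(\lambda_i-1)\lambda_i^kv_i$. The $v_i$ are independent and the $\lambda_i$ are distinct. Hence $d^k,\dots,d^{k+r-1}$ are independent, and step k.1 returns $\pi(t)=\prod_i(t-\lambda_i)$. Therefore $\xi^j=x^j$ for all $j\ge k$, and $\hat x=x^*$.

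(ii) Membership in $\Gamma$ is determined by the signs of finitely many affine functions. Along $(\xi^j,\xi^{j+1})$, each of them is an exponential sum with positive bases. If it is not identically zero, its sign is constant from the first index at which its leading term exceeds, in modulus, the sum of the moduli of the other terms. So the test is finite.

By (i), the test succeeds at $k=k_0$. Whenever it succeeds, $\{\xi^j\}$ is a DCA sequence starting at $x^k$, and its limit is critical because $\Gamma$ is closed. If successors are unique, then $\xi^j=x^j$ for all $j\ge k$.

(iii) Each subproblem has a unique solution, and this solution is rational. Thus $\pi$ and $\hat x$ are rational. All other numbers in the algorithm are real algebraic and can be compared exactly. □

## 5. Examples

In the first three examples $l=0$.

EXAMPLE 1. Take $K=[0,1]^n$, $P=I$ and $Q=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, with distinct $\lambda_i\in(0,1)$. From $x^0=(1,\dots,1)$ we get $x^k=(\lambda_1^k,\dots,\lambda_n^k)$. The bound on $r$ is attained. No constraint is active at $x^k$ for $k\ge1$, while $n$ constraints are active at the limit. The identified face can thus be larger than the smallest face containing $x^*$.

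EXAMPLE 2. Take $K=[0,1]$, $P=1$ and $Q=2$, so that $x^{k+1}=\min\{1,2x^k\}$. From $x^0=2^{-j}$, two phases suffice, but the last one starts only at iteration $j$. Unlike the number of phases, $k_0$ has no bound independent of the starting point.

EXAMPLE 3. Take $K=[0,1]^2$ and

$$H=\begin{pmatrix}1&-e\\-e&1\end{pmatrix},\qquad 0<e<1 .$$

Here $L=1+e$. From $x^0=(1,0)$, the projected gradient method with $\gamma=1$ produces $(0,e),(e^2,0),(0,e^3),\dots$, and so alternates forever between two edges. Since $\gamma L=1+e$ is arbitrarily close to $1$, the bound $\gamma\le1/L$ in Corollary 3 is sharp. In particular, the convexity of $h$ cannot be dropped from Theorem 1.

EXAMPLE 4. If $g=\chi_{[0,1]}$ and $h=0$, every sequence in $[0,1]$ is a DCA sequence. The strict convexity assumption therefore cannot simply be omitted.

If $g(x)=h(x)=|x|+x^2/2$, then Theorem 1 applies, and $x^k=0$ is a DCA sequence for any choice of $y^k\in[-1,1]$. The primal hypothesis alone thus does not force the dual sequence to converge.

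**Comments**

- The results concern PLQ components and exact solution of the subproblems. For general convex components we do not improve Theorem 6 of [15].
- The limit is shown to be critical. We make no claim that it is a local or global minimizer.
- The integer $N$ comes from compactness and depends on the data. We do not know whether, for (IQP), it can be bounded in terms of the numbers of variables and constraints alone.

## References

1. H. Attouch & J. Bolte (2009), On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, *Mathematical Programming* 116, 5–16.
2. P. Bégout, J. Bolte, T. Mariotti & F. Silva (2026), Gradient extremals, talwegs, valleys, and directional alignment for generic gradient descent, arXiv:2604.11213.
3. D.W. Boyd (1974), The power method for $\ell^p$ norms, *Linear Algebra and its Applications* 9, 95–101.
4. J.V. Burke & J.J. Moré (1988), On the identification of active constraints, *SIAM Journal on Numerical Analysis* 25, 1197–1211.
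5. S. Cabay & L.W. Jackson (1976), A polynomial extrapolation method for finding limits and antilimits of vector sequences, *SIAM Journal on Numerical Analysis* 13, 734–752.
6. P.H. Calamai & J.J. Moré (1987), Projected gradient methods for linearly constrained problems, *Mathematical Programming* 39, 93–116.
7. M.K. Camlibel, J.-S. Pang & J. Shen (2006), Conewise linear systems: non-Zenoness and observability, *SIAM Journal on Control and Optimization* 45, 1769–1800.
8. B. Choi & P.-K. Hung (2024), Thom's gradient conjecture for nonlinear evolution equations, arXiv:2405.17510.
9. T.H. Cuong, Y. Lim & N.D. Yen (2018), Convergence of a solution algorithm in indefinite quadratic programming, arXiv:1810.02044.
10. J. Fadili, J. Malick & G. Peyré (2018), Sensitivity analysis for mirror-stratifiable convex functions, *SIAM Journal on Optimization* 28, 2975–3000.
11. E.T. Hale, W. Yin & Y. Zhang (2008), Fixed-point continuation for $\ell_1$-minimization: methodology and convergence, *SIAM Journal on Optimization* 19, 1107–1130.
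12. A.J. Hoffman (1952), On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards* 49, 263–265.
13. K. Kurdyka, T. Mostowski & A. Parusiński (2000), Proof of the gradient conjecture of R. Thom, *Annals of Mathematics* 152, 763–792.
14. Le Thi Hoai An, Huynh Van Ngai & Pham Dinh Tao (2018), Convergence analysis of difference-of-convex algorithm with subanalytic data, *Journal of Optimization Theory and Applications* 179, 103–126.
15. Le Thi Hoai An & Pham Dinh Tao (1997), Solving a class of linearly constrained indefinite quadratic problems by D.C. algorithms, *Journal of Global Optimization* 11, 253–285.
16. J. Liang, J. Fadili & G. Peyré (2017), Activity identification and local linear convergence of forward–backward-type methods, *SIAM Journal on Optimization* 27, 408–437.
17. Z.-Q. Luo & P. Tseng (1992), Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, *SIAM Journal on Optimization* 2, 43–54.
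18. Pham Dinh Tao (1984), Convergence of a subgradient method for computing the bound norm of matrices, *Linear Algebra and its Applications* 62, 163–182.
19. R.T. Rockafellar & R.J.-B. Wets (1998), *Variational Analysis*, Springer-Verlag, Berlin.
20. A. Seeger (1999), Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions, *Linear Algebra and its Applications* 292, 1–14.
21. S. Tao, D. Boley & S. Zhang (2016), Local linear convergence of ISTA and FISTA on the LASSO problem, *SIAM Journal on Optimization* 26, 313–336.
22. H.N. Tuan (2015), Linear convergence of a type of iterative sequences in nonconvex quadratic programming, *Journal of Mathematical Analysis and Applications* 423, 1311–1319.
23. Non-oscillation of real analytic gradient trajectories (2026), preprint, arXiv:2612.21513.
24. Non-oscillation of gradient trajectories for definable potentials (2026), preprint, arXiv:2612.33902.
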